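# Ordinary Cross-Validation for Random Design Regression with Arbitrarily Dependent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao and Tong (1998) found by simulation that leave-one-out cross-validation withstands strong serial correlation when the design is random. We prove that it does so without any weak dependence condition. The main assumption is that each regressor in $\mathbf R^d$ has a positive and smooth density on the estimation window, given the past and the current error. The errors may otherwise be any bounded sequence.

For linear smoothers which ignore time order and have bounded norms, and for non-degenerate noise, cross-validation then satisfies an oracle inequality. Its target is the regression function plus an explicit smooth average of the errors. Dependence costs an additive term of order $(\log n)^{d+1}/n$ for uniformly analytic densities, and $n^{-2s/(2s+d)}\log n$ for densities with $s$ bounded logarithmic derivatives. The second order is sharp apart from the logarithm.

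For locally linear regression on a scalar regressor, under smoothness and moment conditions, stationarity and ergodicity are enough for the selected bandwidth to be equivalent to the optimal bandwidth for independent data. The proofs rest on a general comparison between a shuffled time series and an independent sample.

*Some key words:* bandwidth; cross-validation; locally linear regression; long memory; oracle inequality; predictive density.

## 1 Introduction

This paper has two aims. One is to explain why ordinary cross-validation keeps working when a regression with random design is fitted to strongly dependent data. The other is to give an inequality which carries exponential probability bounds from independent samples to time series with smooth predictive densities, for any procedure that ignores the order of the observations.

With a fixed design, serial correlation misleads cross-validation, and the usual remedy is to delete a block of observations around each validation point (Chu and Marron 1991, Hart 1991). Yao and Tong (1998) doubted that this remedy is needed for a random design. They argued that a kernel estimator uses neighbours in the state space, and that these are seldom neighbours in time. In their simulations, deleting more than one point brought no systematic gain, even at autocorrelations of $\pm0.9$. Their theorems, however, concern a different selector, based on sample splitting. Hart (1996) called the underlying effect whitening by windowing.

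The available proofs restrict the dependence. Härdle and Vieu (1992) and Xia and Li (2002) assume strong mixing. Bandi, Corradi and Wilhelm (2016) treat $\beta$-recurrent Markov chains. Bergmeir, Hyndman and Koo (2018) justify $K$-fold cross-validation for autoregressions with uncorrelated errors. The closest work is that of Kulik and Lorek (2011), whose results on cross-validation allow long memory, but require independent regressors and errors from a linear process.

We show that the memory of the process need not be restricted at all. It suffices that the fine position of each regressor is unpredictable, in the sense that it has a smooth density given the past and the current error. The errors then split into two parts. One is a smooth function of the regressor, which cross-validation treats as signal. The other acts on linear smoothers as independent noise would, up to an explicit remainder (Theorem 2). This finite-sample result needs no stationarity, mixing or Markov property, and it allows feedback between errors and regressors. The order of its remainder is sharp up to a logarithm (Theorem 4). For stationary ergodic data it yields the classical bandwidth (Theorem 1). Our condition neither implies mixing nor follows from it, so the results cited above are not formally special cases.

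The main tool is Theorem 3. It says that a time series with smooth predictive densities, once its order is forgotten, is dominated by independent samples from approximations to its average predictive law. For non-adaptive sequences on a finite alphabet this idea is the robustification technique of Ahlswede (1986); see also Christandl, König and Renner (2009). Han and Niles-Weed (2024) give much finer comparisons for shuffled independent observations, and Brandão, Harrow, Lee and Peres (2020) study tests against adaptively chosen laws. Our Lemma 1 combines the method of types with the device, familiar from bandit theory, of drawing from pre-assigned stacks. Predictive densities were used in kernel regression with dependent errors by Mielniczuk and Wu (2004).

In §2 we describe the selector and prove its optimality for locally linear regression. In §3 we apply the results to extensions of the three models of Yao and Tong. The general theorems and the remaining proofs are in §4.

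## 2 The ordinary cross-validation selector

### 2.1 Locally linear regression

We observe
$$Y_t=f(X_t)+\epsilon_t,\qquad t=1,\dots,n,$$
where $X_t\in\mathbf R^d$, and we estimate $f$ within a window, scaled to be $I=[-1,1]^d$. Fix a weight function $w$ with values in $[0,1]$ which vanishes outside $I$. A function is identified with the vector of its values at the design points in $I$. For such vectors put
$$\langle a,b\rangle_w=\frac1n\sum_t w(X_t)a_tb_t,\qquad \|a\|_w^2=\langle a,a\rangle_w .$$

A linear smoother with tuning parameter $h$ predicts $Y_t$ from the other observations by $\sum_{i\ne t}\ell_{ti}Y_i$. Write $S_h=(\ell_{ti})$, with $\ell_{tt}=0$. Ordinary cross-validation chooses a minimizer $\hat h$ of
$$\mathrm{CV}(h)=\|Y-S_hY\|_w^2. \tag{2.1}$$

For $d=1$, locally linear regression with kernel $K$ has
$$\ell_{ti}=\frac1{nh}(1,0)\,V_t^{-1}(1,u_{ti})^\top K(u_{ti}),\qquad u_{ti}=\frac{X_i-X_t}{h}, \tag{2.2}$$
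where $V_t=(nh)^{-1}\sum_{i\ne t}(1,u_{ti})^\top(1,u_{ti})K(u_{ti})$. Row $t$ is set to zero if $w(X_t)=0$ or if $V_t$ is singular.

For independent data, the weighted risk of this estimator is asymptotic to
$$A(h)=\frac{h^4\sigma_0^4}{4}\int (f'')^2pw+\frac1{nh}\int K^2\int\sigma^2w. \tag{2.3}$$
Here $\sigma_0^2=\int u^2K(u)\,du$, $p$ is the density of $X_t$, and $\sigma^2(x)=E(\epsilon_t^2\mid X_t=x)$. Let $h_n$ be the minimizer of $A$. It is the bandwidth (2.17) of Yao and Tong (1998).

### 2.2 The target of cross-validation

Let $p_t$ be the density of $X_t$ on $I$ given a $\sigma$-field $\mathcal F_{t-1}$. In the regression case, $\mathcal F_{t-1}$ contains the past and also $\epsilon_t$. If the errors are independent of the regressors, the whole error sequence may be put into $\mathcal F_0$, and $p_t$ is then the usual predictive density of the design.

Given an integer $s\ge1$, let $B_t$ be the least number $B\ge1$ such that
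$$|\partial^\alpha p_t(x)|\le\alpha!\,B^{|\alpha|}p_t(x)\qquad(x\in I,\ |\alpha|\le s). \tag{2.4}$$
Define $\bar p=n^{-1}\sum_tp_t$ and
$$g(x)=\frac{\sum_tp_t(x)\epsilon_t}{\sum_tp_t(x)},\qquad \bar f=f+g,\qquad e_t=Y_t-\bar f(X_t). \tag{2.5}$$
In the autoregressive case, described in (A2)(b) of §4, we put $g=0$ instead. The function $g$ does not involve the smoother. For independent and identically distributed regressors which are independent of the errors, it is just the mean of the errors.

We compare $\mathrm{CV}(h)$ with
$$L(h)=\|S_hY-\bar f\|_w^2, \tag{2.6}$$
$$R(h)=\|S_h\bar f-\bar f\|_w^2+\frac1n\sum_{t,i}w(X_t)\ell_{ti}^2e_i^2. \tag{2.7}$$
The first is the actual loss of the leave-one-out fits. The second is the risk which they would have if the $e_i$ were given independent random signs. Thus serial correlation of the $e_i$ has no effect on $R$.

### 2.3 Asymptotic optimality

Fix $\varepsilon_0\in(0,1/5)$, and minimize (2.1) over
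$$H_n=\{j/n:\ j\in\mathbf N,\ n^{\varepsilon_0}\le j\le n^{1-\varepsilon_0}\}.$$

**Theorem 1.** Consider the locally linear smoother under conditions (A1), (A2), (A4) and (A5) of §4. In particular, the data are stationary and ergodic, $p_t$ has three derivatives, and $\epsilon_t$ and $B_t$ have moments of all orders. Then
$$\frac{\hat h}{h_n}\xrightarrow{P}1,\qquad \frac{L(\hat h)}{\min_{h\in H_n}L(h)}\xrightarrow{P}1,\qquad \frac{L(\hat h)}{A(h_n)}\xrightarrow{P}1 .$$
If $\|g\|_w^2=o_p(n^{-4/5})$, the same holds with $L(h)$ replaced by $\|S_hY-f\|_w^2$.

**Proof of Theorem 1.** We apply Theorem 2 of §4 with $s=3$ and $B=M=n^{1/100}$. The moment conditions and Lemma 3 show that $P(\Omega_0)\to1$. Lemma 3 also gives, uniformly in $h\in H_n$,
$$\|S_h\|=O_p(1),\qquad R(h)=\{1+o_p(1)\}A(h),\qquad R^+(h)=O_p(M^2)A(h).$$
By (4.2), $\Gamma_n=O(Bn^{1/7}\log n)$. Since $A(h)$ is at least a constant times $n^{-4/5}$,
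$$M^2\Delta(h)/A(h)=O_p(n^{1/20+1/7-1/5}\log n)=o_p(1).$$
Hence (4.3) yields, uniformly in $h$,
$$\mathrm{CV}(h)-c_n=\{1+o_p(1)\}A(h),\qquad L(h)=\{1+o_p(1)\}A(h).$$

The grid contains a sequence equivalent to $h_n$, so $A(\hat h)/A(h_n)\to1$ in probability. This proves both assertions about $L$. The assertion about $\hat h$ follows from $A(xh_n)/A(h_n)=(x^4+4/x)/5$. Finally, $\|S_hY-f\|_w$ differs from $L(h)^{1/2}$ by at most $\|g\|_w$. ∎

**Remark 1.** No rate is assumed in the ergodic theorem, so $g$ may tend to zero arbitrarily slowly and may dominate the error of estimation. The selected bandwidth is still equivalent to $h_n$. A term of this kind cannot be avoided in general: under long memory, the minimax rate is limited by the accuracy with which the level of $f$ can be estimated (Yang 2001).

## 3 Examples

The following examples extend the three models simulated by Yao and Tong (1998). Throughout, $d=1$, and (A5) is assumed whenever Theorem 1 is used.

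**Remark 2.** (a) Theorem 1 accounts for two of their findings. Deleting a block cannot reduce $L$ to first order, since no choice from $H_n$ can. Also, the limit of $n^{1/5}\hat h$ depends only on the law of $(X_1,Y_1)$. Thus, to first order, negative correlation causes no oversmoothing and positive correlation no undersmoothing.

(b) Some models are not covered. Fixed designs have no predictive densities, nor do regressors made of several consecutive lags of one series. For autoregression we treat only one lag and one step ahead.

**Example 1.** Let the $X_t$ be independent, with a common density which is positive and three times continuously differentiable on $I$. Let the errors be independent of the design. Then $g=n^{-1}\sum_t\epsilon_t$.

Theorem 1 holds for every centred stationary ergodic error process with moments of all orders, since the product of a mixing system and an ergodic one is ergodic. The errors may have long memory, take finitely many values, or come from a deterministic dynamical system.

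**Example 2.** Let $X_t=m_t+\tau\zeta_t$. Here $\tau>0$, $m_t$ is $\mathcal F_{t-1}$-measurable, and $\zeta_t$ is standard normal and independent of $\mathcal F_{t-1}$. The Hermite polynomials satisfy $|E(z+i\zeta_t)^j|\le j!(1+|z|)^j$. Hence $B_t\le C_\tau(1+|m_t|)$ for every $s$.

In particular, let $X_t=\sum_{j\ge0}a_j\zeta_{t-j}$ with $a_0>0$ and $\sum a_j^2<\infty$, and take errors as in Example 1. Theorem 1 applies however long the memory of either series is. In Theorem 2 we may take $B=O(\sqrt{\log n})$ and $\Gamma_n=O\{(\log n)^{5/2}\}$.

Let $\gamma_j$ be the autocovariances of the errors. The second moments of $\sum_tp_t(x)\epsilon_t$ and of its derivative are $O(n\sum_{|j|<n}|\gamma_j|)$, uniformly on $I$. Since $\sup_Iu^2\le C\int_I(u^2+u'^2)$,
$$\sup_Ig^2=O_p\Big(n^{-1}\sum_{|j|<n}|\gamma_j|\Big).$$
Cross-validation is therefore optimal for $f$ itself if $\sum_{|j|<n}|\gamma_j|=o(n^{1/5})$.

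**Example 3.** Let $Y_t=X_{t+1}=f(X_t)+\tau_t\zeta_{t+1}$, with $\zeta_t$ as above. The function $f$ is bounded and may be chaotic. The volatility $\tau_t$ is any $\mathcal F_t$-measurable variable lying between two positive constants.

Then (A2)(b) holds, $g=0$, and $B_t$ is bounded uniformly in $s$ and $t$. Theorem 2 applies with $\Gamma_n=O\{(\log n)^2\}$ and $M=O(\sqrt{\log n})$, although the series need be neither stationary nor Markov.

## 4 General properties

Theorems 2 and 3 hold for every $n\ge3$. We write $\|U\|$ and $\|U\|_F$ for the operator and Frobenius norms of a matrix. In these two theorems and in Corollary 1, $C$ is an absolute constant which may change from line to line. Conditions (A4) and (A5) are needed only for Theorem 1 and Lemma 3.

**(A1)** $\{\mathcal F_t\}$ is a filtration and $X_t$ is $\mathcal F_t$-measurable. On $I$, the law of $X_t$ given $\mathcal F_{t-1}$ has a positive, $s$ times continuously differentiable density $p_t$.

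**(A2)** The function $f$ is measurable and non-random, and one of the following holds.

(a) $\epsilon_t$ is $\mathcal F_{t-1}$-measurable.

(b) $d=1$, $Y_t=X_{t+1}$, $f$ is bounded, and the law of $\epsilon_t$ given $\mathcal F_t$ is symmetric about zero.

**(A3)** The parameter $h$ ranges over a finite set $H$. Each $S_h$ has zero diagonal and is a measurable function of the design points in $I$. Its rows and columns for other points vanish. Permuting the observations permutes its rows and columns in the same way.

**(A4)** $d=1$, $s=3$, and $\{(X_t,\epsilon_t,p_t)\}$ is stationary and ergodic. Further, $E(\epsilon_t\mid X_t)=0$, and $\epsilon_t$ and $B_t$ have finite moments of all orders.

**(A5)** $K$ is a symmetric Lipschitz density on $\mathbf R$ supported in $[-1,1]$. The weight $w$ is continuous with compact support in $(-1,1)$. The function $f$ is twice continuously differentiable on $I$, and both terms in (2.3) are positive.

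The cost of dependence is measured by
$$\Gamma_n=\min_{m\in\mathbf N,\ m\ge8dB}\big\{(ms)^d\log n+n(dB/m)^{2s}\big\}. \tag{4.1}$$
The choices $m=\lceil8dBn^{1/(2s+d)}\rceil$ and $m=\lceil8dB\rceil$ give, respectively,
$$\Gamma_n\le C_{s,d}B^dn^{d/(2s+d)}\log n,\qquad\text{and}\qquad \Gamma_n\le C_dB^d(\log n)^{d+1}\ \text{ if } s=\lceil\log n\rceil. \tag{4.2}$$

**Theorem 2.** Assume (A1)–(A3). Fix $B\ge1$ and $M>0$, with $M\ge1+\sup|f|$ in case (b). Let $\Omega_0$ be the event that $B_t\le B$ and $|\epsilon_t|\le M$ for all $t\le n$, and that $\bar p\ge e^{-n}$ on $I$. Let $R^+(h)$ be (2.7) with each $e_i^2$ replaced by $M^2$, and put
$$\Delta(h)=(1+\|S_h\|)^2M^2\,\frac{\Gamma_n+\log|H|}{n}.$$
There is a random variable $c_n$, not depending on $h$, with the following property. On $\Omega_0$, outside an event of probability $C/n$, we have for all $h\in H$
$$|\mathrm{CV}(h)-c_n-R(h)|+|L(h)-R(h)|\le C\big\{\sqrt{R^+(h)\Delta(h)}+\Delta(h)\big\}. \tag{4.3}$$
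On the same event, if $\rho\ge1$ satisfies $R^+(h)\le\rho R(h)$ for all $h$, then for $0<\delta\le1$
$$L(\hat h)\le(1+\delta)\min_{h\in H}L(h)+\frac{C\rho}{\delta}\max_{h\in H}\Delta(h). \tag{4.4}$$

The factor $\rho$ measures non-degeneracy of the noise. The condition on it holds if, for each $h$, the average of the $e_i^2$ with weights $\sum_tw(X_t)\ell_{ti}^2$ is at least $M^2/\rho$.

For the next theorem, let $\mathcal Z$ be $I\times\{-1,1\}$, possibly with one extra point $*$. Densities are taken with respect to Lebesgue measure on each copy of $I$ and unit mass at $*$. We write $Q^nF$ for the mean of $F$ under an independent sample of size $n$ from $Q$.

**Theorem 3.** Let $Z_1,\dots,Z_n$ take values in $\mathcal Z$ and be adapted to some filtration, with predictive densities $\pi_t$. Put $\bar\pi=n^{-1}\sum_t\pi_t$. Let $\Omega_0$ be an event on which every $\pi_t(\cdot,\pm1)$ is positive, $s$ times continuously differentiable and satisfies (2.4) with the constant $B$, and on which $\bar\pi\ge e^{-2n}$ on $I\times\{-1,1\}$. Suppose that $\Gamma_n\le n$.

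Then there are a non-random finite set $\mathcal Q$ of laws, a random $\hat Q\in\mathcal Q$ with density $\hat q$, and an event $\Omega_1\subset\Omega_0$ with $P(\Omega_0\setminus\Omega_1)\le n^{-2}$, such that the following hold.

(i) On $\Omega_1$, $|\log(\hat q/\bar\pi)|\le C\sqrt{\Gamma_n/n}$ throughout $I\times\{-1,1\}$.

(ii) For all symmetric measurable functions $F_Q\ge0$ on $\mathcal Z^n$,
$$E\{1_{\Omega_1}F_{\hat Q}(Z_1,\dots,Z_n)\}\le e^{C\Gamma_n}\max_{Q\in\mathcal Q}Q^nF_Q. \tag{4.5}$$

Theorem 3 is not confined to linear methods. As an illustration, consider sample splitting after a shuffle.

**Corollary 1.** In Theorem 3, suppose that there is no point $*$ and that $(X_t,Y_t)$ is a fixed function of $Z_t$, whose second component is bounded by $M$. Let $\phi$ be the regression function and $\|\cdot\|_{\bar\pi}$ the $L^2$ norm under $\bar\pi$. Permute the sample at random. Fit arbitrary estimators $\hat f_h$, $h\in H$, with values in $[-M,M]$, to the first $n_1<n$ pairs, and choose $\hat h$ by least squares on the others. Then on $\Omega_0$, outside an event of probability $2n^{-2}$, we have for $0<\delta\le1$
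$$\|\hat f_{\hat h}-\phi\|_{\bar\pi}^2\le(1+\delta)\min_h\|\hat f_h-\phi\|_{\bar\pi}^2+\frac{CM^2(\Gamma_n+\log|H|)}{\delta(n-n_1)}.$$

The last theorem shows that the remainder in (4.4) cannot be replaced by $o(n^{-2s/(2s+d)})$.

**Theorem 4.** Fix $d$ and $s$. For all large even $n$ there are a process satisfying (A1) and (A2)(a), with $B_t=1$, $|\epsilon_t|=1$ and $p_t\ge2^{-d-1}$, and two smoothers satisfying (A3), with the following property. With probability tending to one, $\|S_h\|\le2$ and $R^+(h)\le2R(h)$ for both smoothers, and
$$L(\hat h)\ge2\min_hL(h)\ge c\,n^{-2s/(2s+d)},$$
where $c>0$ depends only on $d$ and $s$.

We begin the proofs with the comparison on which the rest depends.

**Lemma 1.** Let $Z_t$ be adapted, with predictive densities $\pi_t$. Let $q_1,\dots,q_k$ be fixed probability densities, and let $\lambda_t$ be predictable probability vectors in $\mathbf R^k$. Put
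$$\bar\lambda=\frac1n\sum_t\lambda_t,\qquad \Lambda=\prod_{t=1}^n\frac{\sum_j\lambda_{tj}q_j(Z_t)}{\pi_t(Z_t)}.$$
Let $v$ be a probability vector with positive entries, and let $Q_v$ have density $\sum_jv_jq_j$. Then for $a\ge1$ and symmetric $F\ge0$,
$$E\big[\Lambda F(Z_1,\dots,Z_n)1\{\bar\lambda_j\le av_j\text{ for all }j\}\big]\le a^n(n+1)^kQ_v^nF.$$

*Proof.* Expand $\Lambda$ as a sum over label sequences $(j_1,\dots,j_n)$. Let $\Lambda_\nu$ be the part in which each label $j$ occurs $\nu_j$ times. Fix $\nu$, and put
$$\beta_j=\frac{\nu_j}{nv_j},\qquad \lambda'_{tj}=\frac{\lambda_{tj}\beta_j}{\lambda_t^\top\beta},$$
with $0/0=0$. Then $\sum_j\lambda'_{tj}\le1$. Define $\Lambda'_\nu$ as $\Lambda_\nu$, with $\lambda'$ in place of $\lambda$.

If $\bar\lambda\le av$, the inequality of arithmetic and geometric means gives $\prod_t\lambda_t^\top\beta\le(\bar\lambda^\top\beta)^n\le a^n$. On that event, with $0^0=1$,
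$$\Lambda_\nu\le a^n\prod_j\beta_j^{-\nu_j}\,\Lambda'_\nu\le a^n(n+1)^k\binom n\nu\prod_jv_j^{\nu_j}\,\Lambda'_\nu. \tag{4.6}$$
The second step uses the bound $\binom n\nu\prod_j(\nu_j/n)^{\nu_j}\ge(n+1)^{-k}$ for multinomial coefficients (Cover and Thomas 2006, §11.1).

Let $P_\mu$ be the law of independent variables, $\mu_j$ of which have density $q_j$. For an integer vector $\mu$ with sum $n-t$, let $F_\mu(z_1,\dots,z_t)$ be the integral of $F$ over its remaining arguments under $P_\mu$. Put $F_\mu=0$ if $\mu$ has a negative entry. With $\mathbf 1_j$ denoting the $j$th unit vector, the symmetry of $F$ gives
$$\int F_{\mu-\mathbf 1_j}(z_1,\dots,z_t,z)\,q_j(z)\,dz\le F_\mu(z_1,\dots,z_t)\quad\text{for every }j .$$
Indeed, there is equality if $\mu\ge\mathbf 1_j$, and otherwise the left side is zero. Since $\lambda'_t$ is predictable and sums to at most one,
$$W_t=\sum_{j_1,\dots,j_t}\Big\{\prod_{i\le t}\frac{\lambda'_{ij_i}q_{j_i}(Z_i)}{\pi_i(Z_i)}\Big\}F_{\nu-\mathbf 1_{j_1}-\dots-\mathbf 1_{j_t}}(Z_1,\dots,Z_t)$$
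is a non-negative supermartingale. It has $W_0=P_\nu F$ and $W_n=\Lambda'_\nu F$, so $E(\Lambda'_\nu F)\le P_\nu F$.

Now sum (4.6) over $\nu$, and use $Q_v^nF=\sum_\nu\binom n\nu\prod_jv_j^{\nu_j}P_\nu F$. ∎

**Lemma 2.** Let $m\ge8dB$ be an integer and put $\theta=dB/m$. There are at most $2(ms)^d$ probability densities on $I$, each bounded by $3m^d$, with the following property. For every positive $C^s$ function $p$ satisfying (2.4), some non-negative combination $\tilde p$ of them has
$$\int\tilde p=\int p,\qquad \max(p/\tilde p,\ \tilde p/p)\le1+6\theta^s .$$

*Proof.* Divide $I$ into $m^d$ equal cubes. On the cube with centre $z$, write $x=z+u/m$ with $u\in[-1,1]^d$. The Taylor polynomial of $p$ of degree $s-1$ is
$$T(x)=p(z)\Big(1+\sum_{1\le|\alpha|<s}c_\alpha u^\alpha\Big),\qquad |c_\alpha|\le(B/m)^{|\alpha|}.$$
There are at most $d^j$ indices of order $j$, so $\sum|c_\alpha|\le\theta/(1-\theta)<1$. Thus $T$ is a non-negative combination of the non-negative functions $1$ and $1\pm u^\alpha$, restricted to the cube. Each of these is at most 2 and has mean at least $2/3$ there. After normalization they are the required densities.

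Between $z$ and $x$, $\log p$ varies by at most $\theta$. Taylor's theorem therefore gives $|T(x)-p(x)|\le e^\theta\theta^sp(x)\le2\theta^sp(x)$. Since $2\theta^s\le1/4$, we may take $\tilde p=T\int p/\int T$. ∎

**Proof of Theorem 3.** Take $m$ attaining (4.1). Use the densities of Lemma 2 on both copies of $I$, together with the unit mass at $*$ if that point is present. Their number $k$ is at most $5\Gamma_n/\log n\le5n$, and each is bounded by $3n$.

Call $t$ regular if both functions $\pi_t(\cdot,\pm1)$ satisfy the hypotheses of Lemma 2. This event is predictable. At regular times, approximate both functions by Lemma 2 and keep the mass at $*$. This gives a probability density $\tilde\pi_t=\sum_j\lambda_{tj}q_j$ with predictable weights. At other times take equal weights.

Let $r_t=\pi_t(Z_t)/\tilde\pi_t(Z_t)$ at regular times, and $r_t=1$ otherwise. At a regular time, the conditional mean of $r_t$ is
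$$1+\int(\pi_t/\tilde\pi_t-1)^2\tilde\pi_t\le1+36\theta^{2s}.$$
Let $\Omega_1$ be the part of $\Omega_0$ on which $\prod_tr_t\le n^2\exp(36n\theta^{2s})$. Markov's inequality gives $P(\Omega_0\setminus\Omega_1)\le n^{-2}$. On $\Omega_1$ we have $\Lambda\ge e^{-C\Gamma_n}$.

Round each $\bar\lambda_j$ upwards to a number $v'_j$ in $\{e^{-i/n}:0\le i\le12n^2\}$. Then
$$\bar\lambda_j\le v'_j\le e^{1/n}\bar\lambda_j+e^{-12n},\qquad 1\le\sum_jv'_j\le e^{2/n}.$$
Put $\hat v=v'/\sum_jv'_j$ and $\hat Q=Q_{\hat v}$. The vector $\hat v$ has at most $(12n^2+1)^k$ possible values, and $\bar\lambda\le e^{2/n}\hat v$. Apply Lemma 1 to each of these values and add. The left side of (4.5) is at most
$$e^{C\Gamma_n}(12n^2+1)^k\,e^2(n+1)^k\max_QQ^nF_Q,$$
which proves (ii).

For (i), work on $\Omega_0$ and away from $*$. There $\sum_j\bar\lambda_jq_j$ is within a factor $1+6\theta^s$ of $\bar\pi$, and so is at least $e^{-3n}$. Also $e^{-12n}\sum_jq_j\le15n^2e^{-12n}\le e^{-3n}/n$. Hence $\hat q$ is within a factor $e^{2/n}$ of $\sum_j\bar\lambda_jq_j$. Since both $\theta^s$ and $1/n$ are at most $\sqrt{\Gamma_n/n}$, (i) follows. ∎

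**Proof of Theorem 2.** The errors need not have densities, so Theorem 3 does not apply to them directly. We replace them by random signs with the right conditional means. We can undo this replacement at the end, because the quantities to be bounded are affine in each error separately.

*Step 1: two forms with zero diagonal.* Write $S=S_h$. For a response vector $y$ and a function $\gamma$, put $a=y-f-\gamma$ and $b=S(f+\gamma)-(f+\gamma)$. Define
$$R(y,\gamma)=\|b\|_w^2+\frac1n\sum_{t,i}w(X_t)\ell_{ti}^2a_i^2,$$
and let $R^+(\gamma)$ be the same expression with $M^2$ in place of $a_i^2$. Put
$$D_1(y,\gamma)=\|y-Sy\|_w^2-\|a\|_w^2-R(y,\gamma),\qquad D_2(y,\gamma)=\|Sy-f-\gamma\|_w^2-R(y,\gamma).$$
Let $W=\mathrm{diag}\{w(X_t)\}$, and let $N$ be $S^\top WS$ with its diagonal removed. Then
$$nD_2=2b^\top WSa+a^\top Na,\qquad nD_1=nD_2-2a^\top Wb-2a^\top WSa. \tag{4.7}$$
Both $N$ and $WS$ have zero diagonal, so $D_1$ and $D_2$ are affine in each coordinate of $y$.

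Write $U_h=\sqrt{R^+(h)\Delta(h)}+\Delta(h)$. If $\max_t|a_t|\le4M$, the Cauchy–Schwarz inequality gives
$$|D_1(y,g)|+|D_2(y,g)|\le C\big\{(1+\|S\|)M\sqrt{R^+(h)}+(1+\|S\|)^2M^2\big\}\le CnU_h. \tag{4.8}$$
On $\Omega_0$ we have $|g|\le M$. If $\Gamma_n>n/2$, the first inequality in (4.8) already proves (4.3), with $c_n=\|e\|_w^2$. So assume $\Gamma_n\le n/2$.

*Step 2: random signs.* Let $\mathcal F_\infty$ be generated by all the $\mathcal F_t$, and put $\epsilon_t^\circ=\epsilon_t1\{|\epsilon_t|\le M\}$. Using independent uniform variables, generate signs $\eta_t$ which are independent given $\mathcal F_\infty$ and have conditional means $\epsilon_t^\circ/(2M)$. Put
$$Y_t^*=f(X_t)+2M\eta_t .$$
Let $Z_t=(X_t,\eta_t)$ if $X_t\in I$, and $Z_t=*$ otherwise. We use the filtration generated by $\mathcal F_t$ and $\eta_1,\dots,\eta_t$.

In case (a), the predictive density of $Z_t$ is
$$\pi_t(x,\eta)=\tfrac12p_t(x)\{1+\eta\epsilon_t^\circ/(2M)\}.$$
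In case (b), symmetry makes $\eta_t$ a fair sign given $\mathcal F_t$ and the earlier signs. Given $\mathcal F_{t-1}$, the only earlier sign which carries information about $X_t$ is $\eta_{t-1}$. With $\eta_0=0$, Bayes' formula gives
$$\pi_t(x,\eta)=\tfrac12p_t(x)\Big\{1+\eta_{t-1}\frac{x-f(X_{t-1})}{2M}\Big\},\qquad x\in I.$$
The last factor lies in $[1/2,3/2]$ and has slope at most $1/2$ in absolute value. By Leibniz's rule, (2.4) holds on $\Omega_0$ with $2B$ in place of $B$. Since $d=1$, this at most doubles $\Gamma_n$.

In both cases $\pi_t\ge p_t/4$, so Theorem 3 applies.

Let $g_Q(x)$ be the mean of $2M\eta$ given $x$ under $Q$, and put $\hat g=g_{\hat Q}$. On $\Omega_0$, the corresponding function for $\bar\pi$ is $g$. Since $g_Q(x)=2M\tanh[\frac12\log\{q(x,1)/q(x,-1)\}]$, Theorem 3(i) gives
$$\sup_I|\hat g-g|\le CM\sqrt{\Gamma_n/n}\quad\text{on }\Omega_1. \tag{4.9}$$

*Step 3: independent samples.* We use the inequalities of Hoeffding and of Hanson and Wright (Rudelson and Vershynin 2013) in the following form. Suppose that the $a_t$ are independent, centred and bounded by $4M$, that $u$ is a vector, and that the matrix $U$ has zero diagonal. Then, with probability at least $1-4e^{-x}$,
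$$|u^\top a+a^\top Ua|\le C\big(M|u|\sqrt x+M^2\|U\|_F\sqrt x+M^2\|U\|x\big).$$

Under $Q^n$, given the design, this applies to $a_t=2M\eta_t-g_Q(X_t)$. The coefficients in (4.7) satisfy
$$|Wb|\le\sqrt n\,\|b\|_w,\qquad \|WS\|_F\le\|W^{1/2}S\|_F,\qquad \|N\|_F\le\|S\|\,\|W^{1/2}S\|_F,\qquad \|N\|\le2\|S\|^2 .$$
Also $nR^+(g_Q)=n\|b\|_w^2+M^2\|W^{1/2}S\|_F^2$. Hence, outside a set $A_Q$ with $Q^n(A_Q)\le8|H|e^{-x}$, we have for all $h$
$$\sum_{j=1}^2|D_j(Y^*,g_Q)|\le C\Big\{(1+\|S\|)M\sqrt{\frac{xR^+(g_Q)}n}+(1+\|S\|)^2\frac{M^2x}n\Big\}. \tag{4.10}$$

We take $A_Q$ to be the set where (4.10) fails for some $h$. By (A3) it is symmetric. Choose $x=C'(\Gamma_n+\log|H|)$ with $C'$ large, and note that $\Gamma_n\ge\log n$. By (4.5), there is an event $\Omega_2\subset\Omega_1$ with $P(\Omega_0\setminus\Omega_2)\le2n^{-2}$ on which (4.10) holds for the actual process, with $Q=\hat Q$.

*Step 4: replacing $\hat g$ by $g$.* By (4.9) and the triangle inequality, this replacement changes each of
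$$R(Y^*,\gamma)^{1/2},\qquad R^+(\gamma)^{1/2},\qquad \|SY^*-f-\gamma\|_w$$
by at most $C\Delta(h)^{1/2}$. On $\Omega_2$ their squares are at most $C\{R^+(h)+\Delta(h)\}$; for the third quantity this follows from (4.10). Thus the squares change by at most $CU_h$. It follows that on $\Omega_2$
$$|D_1(Y^*,g)-c^*|+|D_2(Y^*,g)|\le CU_h, \tag{4.11}$$
where $c^*=\|Y^*-f-\hat g\|_w^2-\|Y^*-f-g\|_w^2$. This variable does not depend on $h$, and on $\Omega_0$ it satisfies $|c^*|\le16M^2\le16nU_h$.

*Step 5: averaging over the signs.* By Markov's inequality, $P(\Omega_2^c\mid\mathcal F_\infty)\le1/n$ on $\Omega_0$, except on an event of probability at most $2/n$. The design, $g$ and $U_h$ are $\mathcal F_\infty$-measurable. On $\Omega_0$, the $Y_t^*$ are conditionally independent with means $Y_t$, so Step 1 gives
$$E\{D_j(Y^*,g)\mid\mathcal F_\infty\}=D_j(Y,g),\qquad j=1,2.$$
Take conditional expectations, using (4.11) on $\Omega_2$ and (4.8) on its complement. We obtain (4.3), with $c_n=\|e\|_w^2+E(c^*1_{\Omega_0}\mid\mathcal F_\infty)$.

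Finally, if $R^+\le\rho R$, the right side of (4.3) is at most $\delta'R(h)+r$, where $\delta'=\delta/10$ and $r=C\rho\max_h\Delta(h)/\delta$. The inequality $\mathrm{CV}(\hat h)\le\mathrm{CV}(h)$ then gives
$$L(\hat h)\le\Big(\frac{1+\delta'}{1-\delta'}\Big)^2L(h)+Cr,$$
which implies (4.4). ∎

**Proof of Corollary 1.** Let $\phi_Q$ be the regression function under $Q$. Under $Q^n$, given the training pairs, the validation terms $\{Y-\hat f_h(X)\}^2-\{Y-\phi_Q(X)\}^2$ are independent and bounded by $4M^2$. They have mean $E_h=\|\hat f_h-\phi_Q\|_Q^2$ and variance at most $16M^2E_h$. By Bernstein's inequality, with probability at least $1-2|H|e^{-x}$, their average is within
$$C\Big\{M\sqrt{\frac{E_hx}{n-n_1}}+\frac{M^2x}{n-n_1}\Big\}$$
of $E_h$ for all $h$. Let $F_Q$ be the proportion of permutations for which this fails, and apply (4.5) with $x=C'(\Gamma_n+\log|H|)$. This proves the corollary with $\hat Q$ in place of $\bar\pi$.

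Put $\kappa=\sqrt{\Gamma_n/n}$. By Theorem 3(i), passing to $\bar\pi$ changes the regression function by at most $CM\kappa$, and squared norms by a factor of at most $1+C\kappa$. Both changes are absorbed after rescaling $\delta$, because $\kappa E_h\le\delta E_h+M^2\kappa^2/\delta$. ∎

**Lemma 3.** Under the conditions of Theorem 1, $\bar p\to p>0$ and $g\to0$ in $C^2(I)$ almost surely. Uniformly in $h\in H_n$, and for $M\ge1$,
$$\|S_h\|=O_p(1),\qquad R(h)=\{1+o_p(1)\}A(h),\qquad R^+(h)=O_p(M^2)A(h).$$

*Proof.* Since $|p_t'|\le B_tp_t$ and $\int_Ip_t\le1$, we have $\sup p_t\le CB_t$, and so $\|p_t\|_{C^3}\le CB_t^4$. By the ergodic theorem, $\bar p$ is almost surely bounded in $C^3$ and converges at all rational points. By the Arzelà–Ascoli theorem it converges in $C^2$, to $p=Ep_t>0$.

In case (a), the same argument applies to $n^{-1}\sum_tp_t\epsilon_t$. The limit is zero, because $\int\varphi\,E(p_t\epsilon_t)=E\{\varphi(X_t)\epsilon_t\}=0$ for bounded $\varphi$ supported in $I$. Thus $g\to0$ in $C^2$.

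Let $\varphi$ now be Lipschitz and supported in $[-1,1]$, and let $J\subset(-1,1)$ be compact. For $x\in J$ and large $n$, the sum $\sum_t\varphi\{(X_t-x)/h\}$ has compensator $nh\int\varphi(u)\bar p(x+hu)\,du$. The difference is a martingale with bounded increments and predictable variation at most $Cnh\sup\bar p$.

Freedman's (1975) inequality bounds the probability that a martingale with increments at most $b$ exceeds $y$, while its predictable variation is at most $v$, by $\exp\{-y^2/(2v+2by)\}$. Since $nh\ge n^{\varepsilon_0}$, a union bound over $H_n$ and an $n^{-3}$-net of $J$ gives
$$\sup_{x\in J,\,h\in H_n}\Big|\frac1{nh}\sum_t\varphi\Big(\frac{X_t-x}h\Big)-p(x)\int\varphi\Big|\xrightarrow{P}0. \tag{4.12}$$

Apply this to $u^jK(u)$ for $j=0,1,2$. Uniformly over $h$ and over $i\ne t$ with $w(X_t)>0$, we obtain
$$\ell_{ti}=\{1+o_p(1)\}\frac{K(u_{ti})}{nhp(X_t)}.$$
By (4.12), the absolute row and column sums of $S_h$ are uniformly $O_p(1)$. Hence so is $\|S_h\|$.

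The weights reproduce linear functions, and $\bar f''\to f''$ uniformly. Taylor's theorem and (4.12) therefore give, uniformly,
$$(S_h\bar f-\bar f)_t=\tfrac12h^2\{\sigma_0^2f''(X_t)+o_p(1)\}\quad\text{when }w(X_t)>0.$$
Taking $\varphi=K^2$ in (4.12) gives, uniformly over $X_i\in I$,
$$\sum_tw(X_t)\ell_{ti}^2=\frac1{nh}\Big\{\frac{w(X_i)}{p(X_i)}\int K^2+o_p(1)\Big\}.$$
Insert these expansions into (2.7). Since $g\to0$, the ergodic theorem gives the assertions about $R$ and $R^+$. ∎

**Proof of Theorem 4.** Take $f=0$ and $w=1_I$. Let $m=\lfloor c_0n^{1/(2s+d)}\rfloor$ and $k=m^d$. Divide $I$ into $k$ equal cubes, and place inside them rescaled copies $\psi_1,\dots,\psi_k$ of a fixed smooth bump with integral zero. Normalize these to be orthonormal under the uniform law on $I$.

Let the $X_t$ be independent and uniform on $I$. For $t\le n/2$, let the $\epsilon_t$ be independent fair signs. Put
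$$\xi_j'=n^{-1/2}\sum_{t\le n/2}\epsilon_t\psi_j(X_t),\qquad \zeta_j=\operatorname{sign}\xi_j',\qquad G=an^{-1/2}\sum_j\zeta_j\psi_j,$$
where $a=0.7$ and $\operatorname{sign}0=1$. For $t>n/2$, let the $\epsilon_t$ be conditionally independent signs with means $2G(X_t)$.

Let $\mathcal F_t=\sigma(X_1,\dots,X_t,\epsilon_1,\dots,\epsilon_{t+1})$. Then $p_t=2^{-d}$ in the first half of the sample, and $p_t=2^{-d}(1+2\epsilon_tG)$ in the second. The derivatives of $G$ up to order $s$ are $O(n^{-1/2}m^{s+d/2})$. For small $c_0$, it follows that $B_t=1$ and $p_t\ge2^{-d-1}$. Moreover, $\sup|G|\to0$, and (2.5) gives $g=G+O_p(n^{-1/2})$ uniformly.

Let $S_0=0$, and let $S_1$ have the off-diagonal entries $n^{-1}\sum_j\psi_j(X_t)\psi_j(X_i)$. By Bernstein's inequality, the average of $\psi_j^2(X_t)$ over each half of the sample tends to one in probability, uniformly in $j$. Hence $\|S_1\|\le1+o_p(1)$. Since $e_t^2\to1$ uniformly, $R^+/R\to1$ in probability for both smoothers.

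Put $\hat\theta_j=n^{-1}\sum_t\epsilon_t\psi_j(X_t)$. Uniformly in $j$,
$$\sqrt n\,\hat\theta_j=a\zeta_j+\xi_j'+\xi_j''+o_p(1),\qquad \xi''_j=n^{-1/2}\sum_{t>n/2}\{\epsilon_t-2G(X_t)\}\psi_j(X_t).$$
Given the design, the pairs $(\xi'_j,\xi''_j)$ are independent over $j$, with bounded fourth moments. Each component has variance tending to $1/2$, and $\xi_j''$ is centred given $\xi_j'$. By the central limit theorem, the conditional mean of $|\xi_j'|$ tends to $\pi^{-1/2}$, uniformly in $j$. Chebyshev's inequality now gives
$$\frac1k\sum_j(\sqrt n\,\hat\theta_j-a\zeta_j)^2\xrightarrow{P}1,\qquad \frac nk\sum_j\hat\theta_j^2\xrightarrow{P}1+a^2+\frac{2a}{\sqrt\pi}>2.$$

The vector $S_1Y$ differs from $\sum_j\hat\theta_j\psi_j$ by $O(k/n)$ in every coordinate. Also,
$$\langle Y,S_1Y\rangle_w=\sum_j\hat\theta_j^2-\{1+o_p(1)\}\frac kn .$$
Therefore
$$\mathrm{CV}(1)-\mathrm{CV}(0)=\frac{2k}n-\sum_j\hat\theta_j^2+o_p(k/n),$$
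which is negative with probability tending to one. So cross-validation selects $S_1$. But $nL(1)/k\to1$ and $nL(0)/k\to a^2=0.49$ in probability, and $k/n$ is of exact order $n^{-2s/(2s+d)}$. ∎

## References

Ahlswede, R. (1986). Arbitrarily varying channels with states sequence known to the sender. *IEEE Trans. Inform. Theory*, **32**, 621–629.

Bandi, F.M., Corradi, V. and Wilhelm, D. (2016). Possibly nonstationary cross-validation. Cemmap Working Paper CWP11/16.

Bergmeir, C., Hyndman, R.J. and Koo, B. (2018). A note on the validity of cross-validation for evaluating autoregressive time series prediction. *Comput. Statist. Data Anal.*, **120**, 70–83.

Brandão, F.G.S.L., Harrow, A.W., Lee, J.R. and Peres, Y. (2020). Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *IEEE Trans. Inform. Theory*, **66**, 5037–5054.

Christandl, M., König, R. and Renner, R. (2009). Postselection technique for quantum channels with applications to quantum cryptography. *Phys. Rev. Lett.*, **102**, 020504.

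Chu, C.K. and Marron, J.S. (1991). Comparison of two bandwidth selectors with dependent errors. *Ann. Statist.*, **19**, 1906–1918.

Cover, T.M. and Thomas, J.A. (2006). *Elements of Information Theory*, 2nd ed. Wiley, Hoboken.

Freedman, D.A. (1975). On tail probabilities for martingales. *Ann. Probab.*, **3**, 100–118.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Härdle, W. and Vieu, P. (1992). Kernel regression smoothing of time series. *J. Time Series Anal.*, **13**, 209–232.

Hart, J.D. (1991). Kernel regression estimation with time series errors. *J. Roy. Statist. Soc.* B, **53**, 173–187.

Hart, J.D. (1996). Some automated methods of smoothing time-dependent data. *J. Nonparametric Statist.*, **6**, 115–142.

Kulik, R. and Lorek, P. (2011). Some results on random design regression with long memory errors and predictors. *J. Statist. Plann. Inference*, **141**, 508–523.

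Mielniczuk, J. and Wu, W.B. (2004). On random-design model with dependent errors. *Statist. Sinica*, **14**, 1105–1126.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, **18**, no. 82.

Xia, Y. and Li, W.K. (2002). Asymptotic behavior of bandwidth selected by the cross-validation method for local polynomial fitting. *J. Multivariate Anal.*, **83**, 265–287.

Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli*, **7**, 633–655.

Yao, Q. and Tong, H. (1998). Cross-validatory bandwidth selections for regression estimation based on dependent data. *J. Statist. Plann. Inference*, **68**, 387–415.
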